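\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\T}{^{\top}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hth}{\widehat{\theta}_n}
\newenvironment{pf}[1]{\par\noindent{\sc Proof of #1:}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{An Elementary Proof of Asymptotic Normality for Composite Quantile Kink Regression with Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kink model joins two regression lines at an unknown threshold. For longitudinal data, Wan (2020) estimated a threshold shared by several quantiles and established that the estimator is consistent and asymptotically normal. Since the objective function is neither smooth nor convex, that proof relies on a general Bahadur representation theorem for M-estimators. We give a short proof from first principles. The objective function is convex in the fitted values, and one comparison along a segment of fitted values yields the root-$n$ rate and the limit law together. The kink is handled by Kolmogorov's inequality for partial sums. No entropy bound, chaining, preliminary rate or approximate estimating equation is needed. The argument also covers estimation under a non-crossing constraint.
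\end{abstract}

\section{Introduction}

Kink regression lets the slope of one covariate change at an unknown point while the regression function stays continuous. It has been studied for conditional quantiles by \cite{li2011} and for conditional means by \cite{hansen2017}. The quantile model was extended to longitudinal data by \cite{li2015}, and to a kink point common to several quantiles by \cite{zhang2017}. \cite{wan2020} combined these two features. The main result of that paper, its Theorem 2.1, is the consistency and asymptotic normality of the composite estimator. Analogous results for several kinks at one quantile appear in \cite{zhong2022} and \cite{wan2021}.

For linear quantile regression, such results have short proofs based on convexity in the parameter; see \cite{pollard1991}, \cite{hjort1993} and \cite{knight1998}. An unknown kink point destroys this convexity. \cite{wan2020} therefore works with the discontinuous score. The proof refers to \cite{li2015} for consistency and for the fact that the estimator nearly solves the score equation, and then checks the conditions of the general Bahadur representation of \cite{he1996}. For identically distributed subjects, another route is Theorem 5.23 of \cite{vdv1998}, which rests on a bracketing maximal inequality and a separate rate theorem. On both routes, empirical process theory does the main work.

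In this paper we prove the theorem without that theory, allowing subjects that are not identically distributed and arbitrary dependence within a subject. After a routine consistency argument, there are three steps. First, we write the error made by linearizing the kink as an integral of step functions, so that its contribution to the score is controlled by ordinary partial sums. Second, we show by a first moment bound that such an error does not affect the usual quadratic expansion of the check loss. Third, we use convexity in the \emph{fitted values} to pull the estimated fit into the region where this expansion holds. The third step needs no rate of convergence as input.

Several of the devices are borrowed. Comparing with the minimizer of an approximating quadratic is the method of \cite{pollard1991} and \citet[Lemma 2]{hjort1993}. Localizing through a convex combination of fitted functions, in place of a peeling argument, is taken from \cite{geer2002,geer2007}. The decomposition of the check loss is that of \cite{knight1998}. Treating the observations near the kink separately goes back to \cite{feder1975}, and the linearization is used for computation by \cite{muggeo2003} and \cite{zhong2022}. Our contribution is to show that the convex combination, although it leaves the kink model, shrinks the linearization error enough for the classical argument to go through.

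Section 2 states the model and the theorem, and Section 3 discusses what the proof uses. All proofs are in the Appendix.

\section{Model and Asymptotic Property}

\subsection{Model and estimator}

Subject $i=1,\dots,N$ is observed $n_i$ times, and $n=\sum_i n_i$. Observation $(i,j)$ consists of a response $Y_{ij}$, a threshold covariate $X_{ij}\in[M_1,M_2]$ and further covariates $Z_{ij}\in\mathbb{R}^q$. Fix levels $0<\tau_1<\dots<\tau_K<1$ and put
\[
\mathbf{X}_{ij}(t)=\big(1,\ (X_{ij}-t)I(X_{ij}\le t),\ (X_{ij}-t)I(X_{ij}>t),\ Z_{ij}\T\big)\T .
\]
We write $a=(i,j,k)$ for an observation together with a level, so that $\sum_a$ has $nK$ terms. The model says that the conditional $\tau_k$th quantile of $Y_{ij}$ is $Q_a(\theta_0)$, where
\begin{equation}\label{eq:model}
Q_a(\theta)=\mathbf{X}_{ij}(t)\T\eta_k,\qquad \eta_k=(\alpha_k,\beta_{1k},\beta_{2k},\gamma_k\T)\T ,
\end{equation}
$\eta=(\eta_1\T,\dots,\eta_K\T)\T$ and $\theta=(\eta\T,t)\T$. A subscript $0$ marks true values. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, the composite estimator $\hth$ is any measurable minimizer of
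\[
S_n(\theta)=n^{-1}\sum_a\rho_{\tau_k}\{Y_{ij}-Q_a(\theta)\}
\]
over $\Theta=\mathcal{B}\times[M_1+\epsilon,M_2-\epsilon]$, where $\mathcal{B}$ is compact and $\epsilon>0$.

We make explicit the framework used in the proofs of \cite{wan2020}. Subjects are independent, the $n_i$ are bounded by some $\bar n$, and $\theta_0$ is interior to $\Theta$. Statements about the responses, including \eqref{eq:model}, are conditional on all the covariates. This convention is what makes the matrix $H_n$ below the covariance of the score. For random covariates, (A1) and (A3)--(A5) below are to hold for almost every covariate sequence.

\subsection{Large sample result}

Let $u_a=Y_{ij}-Q_a(\theta_0)$ have density $f_a$, and put $\psi_a=\tau_k-I(u_a\le0)$. Denote the slope at $X_{ij}$ by
\[
b_a(\eta,t)=\beta_{1k}I(X_{ij}\le t)+\beta_{2k}I(X_{ij}>t).
\]
Let $h_a$ be the vector with $\mathbf{X}_{ij}(t_0)$ in the coordinates of $\eta_k$, with $-b_a(\eta_0,t_0)$ in the coordinate of $t$, and with zeros elsewhere. Define
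\begin{gather*}
U_n=n^{-1/2}\sum_a\psi_ah_a,\qquad \Lambda_n=n^{-1}\sum_af_a(0)h_ah_a\T,\\
H_n=\Var(U_n)=n^{-1}\sum_i\sum_{j,j'}\sum_{k,l}\{P(u_{ijk}<0,u_{ij'l}<0)-\tau_k\tau_l\}\,h_{ijk}h_{ij'l}\T .
\end{gather*}
These are the matrices of \cite{wan2020}, apart from misprints there in the terms with $k\ne l$, such as $\tau_k^2$ for $\tau_k\tau_l$. The conditions are also those of that paper.
\begin{itemize}
\item[(A1)] The values $f_a(0)$ are bounded and the densities $f_a$ are Lipschitz, uniformly in $a$.
\item[(A2)] The $X_{ij}$ are dense in $[M_1,M_2]$ and have continuous, uniformly bounded densities.
\item[(A3)] $\max_{i,j}\|Z_{ij}\|=O(n^{1/4})$ and $\sum_{i,j}\|Z_{ij}\|^3=O(n)$.
\item[(A4)] $H_n\to H$ and $\Lambda_n\to\Lambda$, with $H$ and $\Lambda$ non-random and positive definite.
\item[(A5)] For each $\theta\in\Theta$, $E\{S_n(\theta)-S_n(\theta_0)\}$ has a limit $D(\theta)$, which is positive if $\theta\ne\theta_0$.
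\end{itemize}
We have centred (A5) at $\theta_0$, so that no moment of $Y_{ij}$ is required. Remark \ref{rem:uncond} treats the version of (A5) in which the expectation also averages over the covariates.

\begin{thm}\label{thm}
Assume (A1)--(A5) and $\beta_{1k,0}\ne\beta_{2k,0}$ in model \eqref{eq:model}. Then $\hth\to\theta_0$ in probability, and
\[
\sqrt n(\hth-\theta_0)=\Lambda^{-1}U_n+o_p(1)\stackrel{d}{\longrightarrow}N(0,\Lambda^{-1}H\Lambda^{-1}).
\]
\end{thm}

\begin{rem}
The statement in \cite{wan2020} lists only (A1)--(A4), but its proof uses (A5) through Lemma A.1 of that paper. The condition cannot be omitted. Take $K=1$, $\tau_1=1/2$, $n_i=1$, and independent copies of
\[
X\sim U(0,3),\qquad Z=(X-1)_+-(X-2)_+,\qquad Y=(X-1)_++u,
\]
with $u$ standard normal and independent of $X$. Both $(0,0,1,0,1)$ and $(0,0,1,1,2)$ are true values of $(\alpha,\beta_1,\beta_2,\gamma,t)$. At either value the five coordinates of $h_a$ are linearly independent functions of $X$: only the last has a jump, and only $Z$ bends at a point other than $t_0$. Hence (A1)--(A4) hold at both values, and no estimator converges to both.
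\end{rem}

The profile algorithm of \cite{wan2020} also keeps $t$ between two order statistics of the $X_{ij}$ and prevents the fitted quantiles from crossing. Our proof accommodates such restrictions.

\begin{cor}\label{cor}
Theorem \ref{thm} remains true if $S_n$ is minimized only to within $o_p(n^{-1})$, and if either or both of the following constraints are imposed: $X_{(2)}<t<X_{(n-1)}$, and $Q_{ij1}(\theta)\le\dots\le Q_{ijK}(\theta)$ for all $i,j$.
\end{cor}

\section{Discussion}

The proof separates the roles of the assumptions. Condition (A5) is used only for consistency. The inequality $\beta_{1k,0}\ne\beta_{2k,0}$ matters only through the nonsingularity of $\Lambda$, and the bound on $\max\|Z_{ij}\|$ is not needed. Condition (A2) enters Theorem \ref{thm} only through \eqref{eq:strip}, which says that a vanishing fraction of the $X_{ij}$ lie in a shrinking neighbourhood of $t_0$. Fixed designs with this property, such as equally spaced ones, are therefore covered as well.

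The method gives an $o_p(1)$ remainder in the linear representation, which is what the theorem requires. It does not give the almost sure remainder rates available from \cite{he1996}. We have not considered the tests in Section 3 of \cite{wan2020}.

\appendix
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{lem}{0}
\setcounter{rem}{0}
\begin{center}{\bf\large APPENDIX}\end{center}

\subsection{Proof of Theorem \ref{thm}}

Besides the inequalities of Markov and Chebyshev, we use three textbook facts about independent centred variables $\zeta_1,\zeta_2,\dots$.
\begin{itemize}
\item Kolmogorov's inequality: $P(\max_{l\le N}|\zeta_1+\dots+\zeta_l|\ge x)\le x^{-2}\sum_{i\le N}E\zeta_i^2$.
\item The strong law: $N^{-1}\sum_{i\le N}\zeta_i\to0$ almost surely if $\sum_{i\le N}E\zeta_i^2=O(N)$.
\item Liapunov's theorem: for vectors, $n^{-1/2}\sum_{i\le N}\zeta_i\stackrel{d}{\to}N(0,H)$ if the covariance of this sum tends to $H$ and $\sum_{i\le N}E\|\zeta_i\|^3=o(n^{3/2})$.
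\end{itemize}
The letter $C$ denotes constants that do not depend on $n$ or $a$.

Let $\nu_n(\delta)$ be the number of pairs $(i,j)$ with $|X_{ij}-t_0|\le\delta$. By (A2) and the strong law, almost surely $\limsup_n\nu_n(\delta)/n\le C\delta$ for all rational $\delta>0$. Consequently
\begin{equation}\label{eq:strip}
\nu_n(\delta_n)=o(n)\quad\text{whenever }\delta_n\to0.
\end{equation}
From now on we fix the covariates. The limits in the theorem do not depend on them, so the unconditional statements follow by dominated convergence.

Put $m_a=C_0(1+\|Z_{ij}\|)$. For a large enough constant $C_0\ge1$, compactness and (A3) give
\begin{equation}\label{eq:m}
\|h_a\|\le m_a,\qquad |Q_a(\theta)-Q_a(\theta')|\le m_a\|\theta-\theta'\|\ \text{ on }\Theta,\qquad \sum_am_a^p=O(n)\quad(p=1,2,3).
\end{equation}
By (A1),
\begin{equation}\label{eq:dens}
|P(u_a\le x)-\tau_k-f_a(0)x|\le Cx^2,\qquad P(|u_a|\le|x|)\le C|x|\qquad(x\in\mathbb{R}).
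\end{equation}
Each subject contributes at most $\bar nK$ indices $a$. Hence, if each $T_a$ is a function of $u_a$,
\begin{equation}\label{eq:var}
\Var\Big(\sum_aT_a\Big)\le\bar nK\sum_aET_a^2 .
\end{equation}
The vectors $\zeta_i=\sum_{j,k}\psi_ah_a$ are independent and centred, with $\sum_i\|\zeta_i\|^3\le C\sum_am_a^3=O(n)$. So (A4) and Liapunov's theorem give
\begin{equation}\label{eq:clt}
U_n\stackrel{d}{\longrightarrow}N(0,H).
\end{equation}

We shall twice use the following \emph{net argument}. Suppose random functions $F_n$ on a compact set have Lipschitz constants $L_n=O_p(1)$ and converge pointwise in probability to a continuous non-random $F$. Then $\sup|F_n-F|=o_p(1)$. Indeed, the supremum exceeds the maximum over a finite $\varepsilon$-net by at most $L_n\varepsilon$ plus the modulus of continuity of $F$ at $\varepsilon$.

\begin{lem}[Consistency]\label{lem:cons}
$\hth\to\theta_0$ in probability.
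\end{lem}
\begin{pf}{Lemma \ref{lem:cons}}
Let $D_n(\theta)=S_n(\theta)-S_n(\theta_0)$. Since $\rho_\tau$ is $1$-Lipschitz, $D_n$ has the non-random Lipschitz constant $n^{-1}\sum_am_a=O(1)$, so $D$ is Lipschitz too. By \eqref{eq:var}, $\Var D_n(\theta)\le Cn^{-2}\sum_am_a^2\to0$. Now (A5) and the net argument give $\sup_\Theta|D_n-D|=o_p(1)$. As $D_n(\hth)\le0$, we get $D(\hth)=o_p(1)$. By continuity and compactness, $D$ is bounded away from zero outside any neighbourhood of $\theta_0$, and the claim follows.
\end{pf}

Next we linearize the fitted values. Define $d_a$ and $r_a$ by
\[
d_a(\theta)=Q_a(\theta)-Q_a(\theta_0)=h_a\T(\theta-\theta_0)+r_a(\theta),
\]
and let $d(\theta)$ and $r(\theta)$ be the corresponding vectors in $\mathbb{R}^{nK}$. Call a sequence of random vectors $e=(e_a)\in\mathbb{R}^{nK}$ \emph{negligible} if there are non-random weights $w_a=w_{n,a}\in(0,1]$ such that
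\begin{equation}\label{eq:negl}
\sum_aw_a^2=o(n),\qquad \max_a\frac{|e_a|}{w_a}=O_p(n^{-1/2}),\qquad \sum_a\psi_ae_a=o_p(1).
\end{equation}
A sum of two negligible sequences is negligible: take the larger weight at each $a$.

\begin{lem}[Linearization error]\label{lem:rem}
Let $\theta_n$ and $\lambda_n\ge0$ be random, with $\theta_n\to\theta_0$ in probability and $\lambda_n\|\theta_n-\theta_0\|=O_p(n^{-1/2})$. Then $\lambda_nr(\theta_n)$ is negligible.
\end{lem}
\begin{pf}{Lemma \ref{lem:rem}}
The function $Q_a$ is linear in $\eta$. In $t$ it is continuous and piecewise linear, with slope $-b_a(\eta,t)$. Therefore
\begin{equation}\label{eq:int}
r_a(\theta)=-\int_{t_0}^tg_a(\eta,x)\,dx,
\end{equation}
where $g_a(\eta,x)=b_a(\eta,x)-b_a(\eta_0,t_0)$, that is,
\begin{align}
g_a(\eta,x)={}&(\beta_{1k}-\beta_{1k,0})I(X_{ij}\le t_0)+(\beta_{2k}-\beta_{2k,0})I(X_{ij}>t_0)\nonumber\\
&+(\beta_{1k}-\beta_{2k})\{I(X_{ij}\le x)-I(X_{ij}\le t_0)\}.\label{eq:g}
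\end{align}
Choose non-random $\delta_n\in(0,1]$ tending to zero so slowly that $P(\|\theta_n-\theta_0\|>\delta_n)\to0$. Put $w_a=1$ if $|X_{ij}-t_0|\le\delta_n$, and $w_a=\delta_n$ otherwise. Then $\sum_aw_a^2=o(n)$ by \eqref{eq:strip}. We claim that, uniformly over $\|\eta-\eta_0\|\le\delta_n$ and $|x-t_0|\le\delta_n$,
\begin{equation}\label{eq:claim}
|g_a(\eta,x)|\le Cw_a,\qquad \sum_a\psi_ag_a(\eta,x)=o_p(\sqrt n).
\end{equation}
The first bound is immediate from \eqref{eq:g}.

For the second, it suffices to fix one of the at most $\bar nK$ pairs $(j,k)$ and to sum over the subjects $i$ with $n_i\ge j$. The $\psi_a$ in this sum are independent, centred and bounded by $1$. The first line of \eqref{eq:g} contributes $\delta_nO_p(\sqrt n)$, by Chebyshev's inequality. For the second line, list the subjects with $|X_{ij}-t_0|\le\delta_n$ in increasing order of $X_{ij}$. For every $x$ under consideration,
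\[
\sum_i\psi_a\{I(X_{ij}\le x)-I(X_{ij}\le t_0)\}
\]
is a difference of two partial sums of the $\psi_a$ along this list. By Kolmogorov's inequality, the probability that some partial sum exceeds $\varepsilon\sqrt n$ in absolute value is at most $\nu_n(\delta_n)/(\varepsilon^2n)\to0$. Since $\beta_{1k}-\beta_{2k}$ is bounded, \eqref{eq:claim} follows.

At $\theta=\theta_n$ the interval in \eqref{eq:int} has length at most $\|\theta_n-\theta_0\|$. Integrating \eqref{eq:claim} and multiplying by $\lambda_n$ therefore gives \eqref{eq:negl}.
\end{pf}

Now regard the loss as a function of the fitted values. For $y\in\mathbb{R}^{nK}$ put
\[
G_n(y)=\sum_a\{\rho_{\tau_k}(u_a-y_a)-\rho_{\tau_k}(u_a)\}.
\]
This function is convex, and $G_n\{d(\theta)\}=n\{S_n(\theta)-S_n(\theta_0)\}$.

\begin{lem}[Quadratic expansion]\label{lem:quad}
If $y_a=n^{-1/2}h_a\T s_n+e_a$, where $s_n=O_p(1)$ and $e$ is negligible, then
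\[
G_n(y)=\tfrac12s_n\T\Lambda s_n-s_n\T U_n+o_p(1).
\]
\end{lem}
\begin{pf}{Lemma \ref{lem:quad}}
Integrating the derivative of $z\mapsto\rho_{\tau_k}(u_a-z)$ gives Knight's identity
\[
G_n(y)=-\sum_a\psi_ay_a+\sum_aB_a(y_a),\qquad B_a(z)=\int_0^z\{I(u_a\le x)-I(u_a\le0)\}\,dx .
\]
By \eqref{eq:negl}, $\sum_a\psi_ay_a=s_n\T U_n+o_p(1)$. It remains to treat $\sum_aB_a(y_a)$. We may fix $M$ and work on the event that $\|s_n\|\le M$ and $|e_a|\le Mw_a/\sqrt n$ for all $a$, because the lower limit of its probability tends to one as $M\to\infty$.

Put $R_n(s)=\sum_aB_a(n^{-1/2}h_a\T s)$ and $J_a=I(|u_a|\le2Mm_a/\sqrt n)$. On the interval $|z|\le2Mm_a/\sqrt n$, the function $B_a$ has Lipschitz constant $J_a$. Hence, for $\|s\|,\|s'\|\le M$,
\begin{align}
\Big|\sum_aB_a(y_a)-R_n(s_n)\Big|&\le Mn^{-1/2}\sum_aw_aJ_a,\label{eq:drop}\\
|R_n(s)-R_n(s')|&\le\|s-s'\|\,n^{-1/2}\sum_am_aJ_a.\label{eq:lip}
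\end{align}
By \eqref{eq:dens}, $EJ_a\le CMm_a/\sqrt n$. The right side of \eqref{eq:drop} thus has mean at most $CM^2n^{-1}\sum_aw_am_a$, which tends to zero by the Cauchy--Schwarz inequality. Likewise, the Lipschitz constant in \eqref{eq:lip} has mean at most $CMn^{-1}\sum_am_a^2=O(1)$.

Again by \eqref{eq:dens},
\[
|EB_a(z)-\tfrac12f_a(0)z^2|\le C|z|^3,\qquad EB_a(z)^2\le z^2P(|u_a|\le|z|)\le C|z|^3 .
\]
For fixed $s$, \eqref{eq:m} and \eqref{eq:var} now give $ER_n(s)=\frac12s\T\Lambda_ns+O(n^{-1/2})$ and $\Var R_n(s)=O(n^{-1/2})$. So $R_n(s)\to\frac12s\T\Lambda s$ in probability, and by the net argument this holds uniformly on $\|s\|\le M$. Together with \eqref{eq:drop}, this shows that $\sum_aB_a(y_a)=\frac12s_n\T\Lambda s_n+o_p(1)$.
\end{pf}

\begin{pf}{Theorem \ref{thm}}
Consistency is Lemma \ref{lem:cons}. Define
\[
s_n^*=\Lambda^{-1}U_n,\qquad\theta_n^*=\theta_0+n^{-1/2}s_n^*,\qquad v_n=\sqrt n(\hth-\theta_n^*),\qquad\lambda_n=\frac1{1+\|v_n\|}.
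\]
By \eqref{eq:clt}, $s_n^*=O_p(1)$, and it suffices to prove that $v_n=o_p(1)$. Consider the mixture of fitted values $y=(1-\lambda_n)d(\theta_n^*)+\lambda_nd(\hth)$, with coordinates
\[
y_a=n^{-1/2}h_a\T(s_n^*+\lambda_nv_n)+(1-\lambda_n)r_a(\theta_n^*)+\lambda_nr_a(\hth).
\]
Since $\|\lambda_nv_n\|<1$, we have $\lambda_n\|\hth-\theta_0\|\le n^{-1/2}(1+\|s_n^*\|)$. By Lemmas \ref{lem:cons} and \ref{lem:rem}, the vectors $\lambda_nr(\hth)$, $(1-\lambda_n)r(\theta_n^*)$ and $r(\theta_n^*)$ are all negligible. Lemma \ref{lem:quad} therefore applies both to $y$ and to $d(\theta_n^*)$. Subtract the two expansions, using $U_n=\Lambda s_n^*$, and then apply the convexity of $G_n$:
\begin{equation}\label{eq:key}
\tfrac12\lambda_n^2\,v_n\T\Lambda v_n+o_p(1)=G_n(y)-G_n\{d(\theta_n^*)\}\le\lambda_n\,n\{S_n(\hth)-S_n(\theta_n^*)\}.
\end{equation}
With probability tending to one, $\theta_n^*\in\Theta$, and then the right side is at most zero. As $\Lambda$ is positive definite, $\lambda_n\|v_n\|=\|v_n\|/(1+\|v_n\|)=o_p(1)$. Hence $v_n=o_p(1)$.
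\end{pf}

\begin{rem}\label{rem:uncond}
Suppose that the expectation in (A5) also averages over the covariates, and that $\sum_{i,j}E\|Z_{ij}\|^2=O(n)$. This bound follows from (A3) if the constants there are non-random, or if the subjects are identically distributed. For fixed $\theta$, the conditional mean of $nD_n(\theta)$ is a sum of $N$ independent terms whose variances add up to $O(n)$. By the strong law, the conditional form of (A5) holds almost surely on a countable dense subset of $\Theta$. The conditional and unconditional means of $D_n$ have bounded Lipschitz constants, so it holds on all of $\Theta$, and the theorem applies.
\end{rem}

\subsection{Proof of Corollary \ref{cor}}

The argument above works for any $\hth\in\Theta$ satisfying
\[
S_n(\hth)\le S_n(\theta_n^*)+o_p(n^{-1}).
\]
Indeed, this suffices in \eqref{eq:key}. It also gives $D_n(\hth)\le D_n(\theta_n^*)+o_p(1)=o_p(1)$ by the Lipschitz bound on $D_n$, which suffices in Lemma \ref{lem:cons}. So we need only check that $\theta_n^*$ meets both constraints with probability tending to one.

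For the first, (A2) gives $X_{(2)}\to M_1$ and $X_{(n-1)}\to M_2$, while $M_1<t_0<M_2$. For the second, let $\Delta=Q_{ij,k+1}(\theta_0)-Q_{ijk}(\theta_0)$ be a gap between true quantiles. By \eqref{eq:dens},
\[
\tau_{k+1}-\tau_k=P(0<u_{ijk}\le\Delta)\le C\Delta,
\]
so these gaps are uniformly bounded away from zero. On the other hand, \eqref{eq:m} gives $\max_a|d_a(\theta_n^*)|=O(n^{1/3})\,O_p(n^{-1/2})=o_p(1)$. Thus the fitted quantiles at $\theta_n^*$ are correctly ordered with probability tending to one. \hfill$\blacksquare$

\end{document}
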